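# A short proof of strong convergence of a hybrid projection method for equilibrium problems and asymptotically strict pseudocontractions in the intermediate sense

Claude

*Autonomous unpublished manuscript*

## Abstract

Watchararuangwit, Phuangphoo and Kumam proved that a hybrid projection method in a Hilbert space converges strongly to the nearest common solution of finitely many equilibrium problems and finitely many fixed point problems. They assume the usual conditions on the bifunctions and parameters, a nonempty bounded solution set, and mappings that are uniformly Lipschitz asymptotically strict pseudocontractions in the intermediate sense. We give a short proof of the full theorem. It uses no weak convergence, no demiclosedness principle, no comparison of the mappings at different stages of the iteration, and no prior knowledge that the solution set is closed and convex. Under the remaining hypotheses, we also find the necessary and sufficient condition that can replace the Lipschitz assumption if the conclusion is to hold for every starting point. Continuity of the mappings is enough.

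**MSC:** 47H05; 47H09; 47H10

**Keywords:** shrinking projection method; system of equilibrium problems; asymptotically strict pseudocontraction in the intermediate sense; resolvent identity

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The *equilibrium problem* [1, 2] for a bifunction $F:C\times C\to\mathbb R$ asks for a point of
$$\mathrm{EP}(F)=\{x\in C: F(x,y)\ge 0\ \text{ for all } y\in C\}.$$
Given bifunctions $F_1,\dots,F_M$ and mappings $S_1,\dots,S_N:C\to C$ with fixed point sets $\mathrm{Fix}(S_i)$, we look for a point of
$$\Omega=\bigcap_{m=1}^M \mathrm{EP}(F_m)\ \cap\ \bigcap_{i=1}^N \mathrm{Fix}(S_i). \tag{1.1}$$

In 2008, Takahashi, Takeuchi and Kubota [3] introduced the shrinking projection method, which projects the starting point onto a decreasing sequence of closed convex sets. In 2009, Sahu, Xu and Yao [4] defined asymptotically strict pseudocontractions in the intermediate sense. In 2011, Duan and Zhao [5] studied hybrid methods for finite families of these mappings together with systems of equilibrium problems.

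In 2012, Watchararuangwit, Phuangphoo and Kumam [6, Theorem 3.1] proved that a shrinking projection method finds the point of $\Omega$ nearest to the starting point. Their result is stated in full as Theorem 3.1 below. Their proof has seven steps, the longest of which obtains $\|x_n-S_ix_n\|\to0$ by comparing iterates from different cycles. It also quotes a demiclosedness principle, the closedness and convexity of the solution sets, and a criterion for passing from weak to strong convergence.

Shorter arguments are known for related iterations. Kimura and Takahashi [7] used Mosco convergence of the shrinking sets to obtain a strong limit before identifying it. Bauschke, Chen and Wang [8] used a direct Cauchy sequence argument, which gives the following result among others.

**Theorem (BCW)** *Let $T:H\to H$ be quasi-nonexpansive with $\mathrm{Fix}(T)\neq\emptyset$. Suppose that $v_n\to v$ and $v_n-Tv_n\to0$ imply $Tv=v$. Let $x_1\in H$, $C_1=H$ and*
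$$C_{n+1}=\{w\in C_n:\|Tx_n-w\|\le\|x_n-w\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1 .$$
*Then $x_n\to P_{\mathrm{Fix}(T)}x_1$.*

Here the property that identifies the limit is a hypothesis, whereas for (1.1) it has to be proved. The closest work we know that does this after a Cauchy argument is by Hieu [9], who treats a parallel method for equilibrium problems and asymptotically strict pseudocontractions (the case $c_k=0$ of Definition 2.1). That proof still derives $\|x_n-S_ix_n\|\to0$ by comparing successive iterates and powers. It also uses Minty's segment argument for the bifunctions and quotes the closedness and convexity of the solution sets.

In this paper, we take the Cauchy argument from [8, 9] and remove these three remaining ingredients. One inequality shows that every point computed by the algorithm tends to the same limit $p$, and we then work directly at $p$. A triangle inequality gives $S_i^kp\to p$, so $p$ is a fixed point. The resolvent identity and the continuity of a resolvent show that $p$ solves the equilibrium problems. Closedness and convexity of $\Omega$ come out as consequences.

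Beyond elementary Hilbert space geometry, the only result we quote is the existence of the resolvents, which is needed to state the algorithm. Section 4 determines what happens without the Lipschitz assumption, and Section 5 gives two examples.

## 2 Preliminaries

All convergence is in norm. For a set $D\subset H$, the notation $p=P_Dx$ means that $p$ is the unique point of $D$ nearest to $x$. If $D$ is nonempty, closed and convex, then $P_Dx$ exists and $\langle x-P_Dx,w-P_Dx\rangle\le0$ for all $w\in D$. Equivalently,
$$\|w-P_Dx\|^2\le\|w-x\|^2-\|P_Dx-x\|^2,\qquad w\in D. \tag{2.1}$$
We also use the identity
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.2}$$

**Definition 2.1** A mapping $S:C\to C$ is

1. *uniformly Lipschitz* if there is $L>0$ such that $\|S^kx-S^ky\|\le L\|x-y\|$ for all $x,y\in C$ and $k\ge1$;
2. an *asymptotically $\lambda$-strict pseudocontraction in the intermediate sense* [4], with $\lambda\in[0,1)$ and sequences $\{c_k\},\{d_k\}\subset[0,\infty)$ tending to $0$, if for all $x,y\in C$ and $k\ge1$,
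$$\|S^kx-S^ky\|^2\le(1+d_k)\|x-y\|^2+\lambda\|(x-S^kx)-(y-S^ky)\|^2+c_k. \tag{2.3}$$

The usual conditions on a bifunction $F$ are the following, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Under these conditions, the existence theorem of Blum and Oettli [1] (see also [2]) provides, for each $r>0$ and $x\in H$, a point $z\in C$ such that
$$F(z,y)\ge\Big\langle y-z,\frac{x-z}{r}\Big\rangle\qquad\text{for all } y\in C. \tag{2.4}$$
We write $z=T_r^Fx$, or simply $T_rx$, and call $T_r$ the *resolvent*.

The next lemma is standard, and we include its proof. Parts (i) and (ii) are in [2]. Part (iii) is the classical resolvent identity for monotone operators [10, Chapter 23]; see [11] for the correspondence between such operators and bifunctions.

**Lemma 2.2** *Let $F$ satisfy* (A1)–(A4) *and let $r>0$.*

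(i) *$T_r$ is single-valued and continuous, and for all $x,x'\in H$,*
$$\|T_rx-T_rx'\|^2+\|(x-T_rx)-(x'-T_rx')\|^2\le\|x-x'\|^2.$$

(ii) *$T_rq=q$ if and only if $q\in\mathrm{EP}(F)$.*

(iii) *If $z=T_rx$, then $z=T_1\big(z+(x-z)/r\big)$.*

*Proof* Let $z$ and $z'$ satisfy (2.4) for $x$ and $x'$. Take $y=z'$ in the first inequality and $y=z$ in the second, add, and use (A2). This gives
$$\langle z-z',\,(x-z)-(x'-z')\rangle\ge0 .$$
The two vectors in this inner product have sum $x-x'$. Expanding $\|x-x'\|^2$ gives the inequality in (i), and with it uniqueness and continuity.

Part (ii) is (2.4) with $x=z=q$. Part (iii) holds because (2.4) depends on $x$ and $r$ only through $(x-z)/r$. □

## 3 Main results

The following is [6, Theorem 3.1]. We require only $\liminf_n r_{m,n}>0$ in place of $\lim_n r_{m,n}>0$. The relation $\theta_n\to0$, which is part of the statement in [6], is established in the proof.

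**Theorem 3.1** *Let $M,N\ge1$, and let $F_1,\dots,F_M:C\times C\to\mathbb R$ satisfy* (A1)–(A4). *For $1\le i\le N$, let $S_i:C\to C$ be a uniformly Lipschitz asymptotically $\lambda_i$-strict pseudocontraction in the intermediate sense, with sequences $\{c_{k,i}\}$ and $\{d_{k,i}\}$. Put*
$$\lambda=\max_i\lambda_i,\qquad c_k=\max_i c_{k,i},\qquad d_k=\max_i d_{k,i}.$$
*Suppose that the set $\Omega$ in* (1.1) *is nonempty and bounded, and that for all $n$ and $m$,*
$$0<a\le\alpha_n\le1,\qquad 0<b\le\beta_n\le1-\lambda,\qquad r_{m,n}>0,\qquad \liminf_{n\to\infty}r_{m,n}>0 .$$
*Write $n=(h(n)-1)N+i(n)$ with $1\le i(n)\le N$. Starting from any $x_1\in C$ and $C_1=H$, define*
$$\begin{cases}
u_n=T^{F_M}_{r_{M,n}}\cdots T^{F_2}_{r_{2,n}}T^{F_1}_{r_{1,n}}x_n,\\[2pt]
z_n=(1-\beta_n)u_n+\beta_nS_{i(n)}^{h(n)}u_n,\\[2pt]
y_n=(1-\alpha_n)u_n+\alpha_nz_n,\\[2pt]
C_{n+1}=\{w\in C_n:\|y_n-w\|^2\le\|x_n-w\|^2+\theta_n\},\\[2pt]
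x_{n+1}=P_{C_{n+1}}x_1,
\end{cases} \tag{3.1}$$
*where $\theta_n=c_{h(n)}+d_{h(n)}\rho_n^2$ and $\rho_n=\sup_{w\in\Omega}\|x_n-w\|$. Then $\{x_n\}$ is well defined and converges strongly to $P_\Omega x_1$.*

*Proof* Every $S_i$ satisfies (2.3) with the common constants $\lambda,c_k,d_k$. Put
$$u_n^0=x_n,\qquad u_n^m=T^{F_m}_{r_{m,n}}u_n^{m-1},\qquad s_n=S_{i(n)}^{h(n)}u_n,\qquad t_n=\alpha_n\beta_n .$$
Then $u_n=u_n^M\in C$, $\ y_n=(1-t_n)u_n+t_ns_n$ and $ab\le t_n\le1-\lambda$.

**Step 1.** *The iteration is well defined, and each $C_n$ is closed, convex and contains $\Omega$.*

Suppose that $x_n$ and a closed convex set $C_n\supset\Omega$ have been constructed, as they have for $n=1$. Let $q\in\Omega$. Apply Lemma 2.2(i), (ii) to each pair $u_n^{m-1},q$ and sum over $m$ to obtain
$$\|u_n-q\|^2+\sum_{m=1}^M\|u_n^m-u_n^{m-1}\|^2\le\|x_n-q\|^2 .$$
In particular $\|u_n-q\|\le\rho_n$, so (2.3) gives $\|s_n-q\|^2\le\|u_n-q\|^2+\lambda\|u_n-s_n\|^2+\theta_n$. By (2.2),
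$$\|y_n-q\|^2\le\|u_n-q\|^2-t_n(1-\lambda-t_n)\|u_n-s_n\|^2+t_n\theta_n\le\|u_n-q\|^2+\theta_n .$$
Together, the two displays give
$$\|y_n-q\|^2+\sum_{m=1}^M\|u_n^m-u_n^{m-1}\|^2\le\|x_n-q\|^2+\theta_n. \tag{3.2}$$
Hence $\Omega\subset C_{n+1}$. The inequality defining $C_{n+1}$ is affine in $w$ once $\|w\|^2$ is cancelled. So $C_{n+1}$ is closed and convex, and $x_{n+1}$ exists.

**Step 2.** *The sequences $x_n$, $y_n$, $u_n^m$ and $s_n$ converge to one point $p\in C$.*

Since $x_n=P_{C_n}x_1$, inequality (2.1) reads
$$\|w-x_n\|^2\le\|w-x_1\|^2-\|x_n-x_1\|^2,\qquad w\in C_n. \tag{3.3}$$
Taking $w\in\Omega$ shows that $\|x_n-x_1\|^2$ is bounded. Taking $w=x_l$ with $l\ge n$ shows first that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is Cauchy. The limit $p$ lies in every $C_n$, because these sets are closed and decreasing.

As $\{x_n\}$ and $\Omega$ are bounded and $h(n)\to\infty$, we have $\theta_n\to0$. Since $p\in C_{n+1}$,
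$$\|y_n-p\|^2\le\|x_n-p\|^2+\theta_n\to0 .$$
Thus $x_n$ and $y_n$ have the same limit, so the sum in (3.2) tends to $0$. Therefore $u_n^m\to p$ for every $m$, and in particular $p\in C$. Finally, $s_n=u_n+(y_n-u_n)/t_n\to p$.

**Step 3.** *The limit is $P_\Omega x_1$.*

Fix $i$, let $L$ be a uniform Lipschitz constant of $S_i$, and take $n=(k-1)N+i$. Then $s_n=S_i^ku_n$, so
$$\|S_i^kp-p\|\le L\|p-u_n\|+\|s_n-p\|\to0\qquad(k\to\infty).$$
By continuity, $S_ip=\lim_kS_i^{k+1}p=p$.

Fix $m$. By Lemma 2.2(iii),
$$u_n^m=T_1^{F_m}\Big(u_n^m+\frac{u_n^{m-1}-u_n^m}{r_{m,n}}\Big).$$
The fraction tends to $0$ because $\liminf_nr_{m,n}>0$. Continuity of $T_1^{F_m}$ gives $p=T_1^{F_m}p$, that is, $p\in\mathrm{EP}(F_m)$.

Hence $p\in\Omega$. Letting $n\to\infty$ in (3.3) gives
$$\|p-x_1\|^2+\|q-p\|^2\le\|q-x_1\|^2,\qquad q\in\Omega. \tag{3.4}$$
So $p$ is the unique point of $\Omega$ nearest to $x_1$. □

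**Remark 3.2** The proof did not use that $\Omega$ is closed and convex, and this fact now follows. If $x_1$ lies in the closed convex hull of $\Omega$, then $x_1\in C_n$ for all $n$ by Step 1. Hence $x_n=x_1$ for all $n$, and $x_1=p\in\Omega$.

## 4 Deduced theorems

The Lipschitz assumption entered only in the first paragraph of Step 3. This allows us to say exactly how far it can be weakened. Put
$$\Omega^*=\Big\{x\in\bigcap_{m=1}^M\mathrm{EP}(F_m):\ \lim_{k\to\infty}S_i^kx=x\ \text{ for } 1\le i\le N\Big\}.$$
Clearly $\Omega\subset\Omega^*$.

**Theorem 4.1** *Assume all hypotheses of Theorem 3.1 except that the $S_i$ are uniformly Lipschitz. For every $x_1\in C$, the sequence* (3.1) *converges strongly to a point of $\Omega^*$, and it is constant if $x_1\in\Omega^*$. Moreover, $x_n\to P_\Omega x_1$ for every $x_1\in C$ if and only if $\Omega^*=\Omega$.*

*Proof* Steps 1 and 2, the proof that $p\in\bigcap_m\mathrm{EP}(F_m)$, and (3.4) are unchanged. Fix $i$, take $n=(k-1)N+i$, and put $e_k=\|S_i^kp-s_n\|$ and $\delta_k=\|p-u_n\|$. Applying (2.3) to $p,u_n$ and taking square roots gives
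$$e_k\le\sqrt{1+d_k}\,\delta_k+\sqrt\lambda\,(\delta_k+e_k)+\sqrt{c_k}.$$
Since $\lambda<1$ and $\delta_k\to0$, we get $e_k\to0$. Thus $S_i^kp\to p$, and so $p\in\Omega^*$.

Now let $x_1\in\Omega^*$. Apply (2.3) to $x_1$ and $S_i^jx_1$, and let $j\to\infty$ with $k$ fixed. Both $S_i^jx_1$ and $S_i^{k+j}x_1$ tend to $x_1$, so
$$(1-\lambda)\|S_i^kx_1-x_1\|^2\le c_k .$$
If $x_n=x_1$, then $u_n=x_1$ by Lemma 2.2(ii). Since $t_n^2\le1-\lambda$,
$$\|y_n-x_1\|^2=t_n^2\|s_n-x_1\|^2\le c_{h(n)}\le\theta_n .$$
Hence $x_1\in C_{n+1}$ and $x_{n+1}=x_1$. By induction, the sequence is constant.

If $\Omega^*=\Omega$, then $p\in\Omega$, and (3.4) gives $p=P_\Omega x_1$. Otherwise, any $x_1\in\Omega^*\setminus\Omega$ produces a constant sequence outside $\Omega$. □

**Corollary 4.2** *Theorem 3.1 remains true with "uniformly Lipschitz" replaced by "continuous".*

*Proof* If $S_i$ is continuous and $S_i^kx\to x$, then $S_ix=\lim_kS_i^{k+1}x=x$. So $\Omega^*=\Omega$. □

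**Remark 4.3** The case $M=1$ of Theorem 3.1 gives [6, Theorem 4.1]. If also $F_1\equiv0$, then $u_n=P_Cx_n$. This gives [6, Theorem 4.3], whose iteration applies the mappings directly to $x_n$ and therefore presupposes $x_n\in C$.

## 5 Examples

In both examples, $M=N=1$ and $F_1\equiv0$.

**Example 5.1** The numerical experiment in [6] uses the following mapping from [4]. Let $C=[0,1]$ and $0<\kappa<1$, and put $Sx=\kappa x$ for $x\le\frac12$ and $Sx=0$ for $x>\frac12$. This mapping is discontinuous, so Theorem 3.1 does not apply to it.

However, $0\le S^kx\le\kappa^k$. Thus (2.3) holds with $d_k=0$, $c_k=\kappa^{2k}$ and any $\lambda\in[0,1)$, and $\Omega^*=\Omega=\{0\}$. Theorem 4.1 gives $x_n\to0$ for every $x_1\in C$ and all admissible parameters, in agreement with the experiment.

**Example 5.2** The Lipschitz assumption cannot simply be deleted. Let $C=[0,1]^2\subset\mathbb R^2$ and
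$$S(\xi,\eta)=\begin{cases}(\xi,\eta/2),&\eta>0,\\ (\xi,\xi),&\eta=0.\end{cases}$$
The power $S^k$ preserves the first coordinate and sends the second into $[0,2^{1-k}]$. Hence (2.3) holds with $\lambda=0$, $d_k=0$ and $c_k=4^{1-k}$. Here $\Omega=\{(0,0)\}$, while $\Omega^*=[0,1]\times\{0\}$. By Theorem 4.1, the sequence started at $(1,0)$ stays there, although this point is not fixed by $S$.
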